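\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\OT}{OT}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PX}{P_{\mathbf{X}}}
\newcommand{\PG}{P_{G(\mathbf{Z})}}

\title{A Least-Squares Proof of Convex Duality for GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative adversarial network (GAN) with an unrestricted discriminator minimizes a divergence between its model and the data. Farnia and Tse showed what it minimizes when the discriminator is confined to a convex class: the divergence from the model to an intermediate distribution, plus a penalty for the moments on which that distribution and the data disagree. Their proof delegates the essential step to an infinite-dimensional minimax theorem. We prove their theorem in full by expanding one square. Given finitely many discriminators, we choose the distribution that minimizes the sum of their squared excess payoffs over the GAN value. If some excess were positive, averaging the discriminators in proportion to their excesses would beat that value. The proof uses no minimax, separation, biconjugation or fixed-point theorem. It allows infinite divergences and also produces the optimal intermediate distribution.
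\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) \cite{goodfellow} fits a probability model to data by letting two players compete. The \emph{generator} $G\in\mathcal{G}$ turns noise $\mathbf{Z}$ into synthetic samples, and the \emph{discriminator} $D\in\F$ tries to tell these from the data $\mathbf{X}\sim\PX$. When $\F$ is unrestricted, the game amounts to solving
\begin{equation}\label{eq:free}
\inf_{G\in\mathcal{G}}\ d(\PG,\PX).
\end{equation}
Here $d$ is the Jensen--Shannon divergence for the original GAN, an f-divergence for f-GAN \cite{nowozin}, and a transport cost for Wasserstein GAN \cite{arjovsky}.

Practical discriminators are restricted, so \eqref{eq:free} does not describe them. The main theorem of Farnia and Tse \cite[Theorem 1]{farnia} gives the replacement. For a convex class $\F$, the game solves
\begin{equation}\label{eq:restricted}
\inf_{G\in\mathcal{G}}\ \min_Q\ \Bigl\{d(\PG,Q)+\sup_{D\in\F}\bigl(\E_{\PX}[D]-\E_Q[D]\bigr)\Bigr\}.
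\end{equation}
Their proof exchanges the optimizations over $Q$ and $D$ by citing a general minimax theorem \cite{borwein}. Its other steps unfold definitions, so the whole difficulty lies in that citation. How much convex analysis does the result require?

In this paper we show that compactness and the definition of convexity are enough. Fix $G$, let $v$ be the best objective value available to the discriminator, and put $L(Q,D)=d(\PG,Q)+\E_{\PX}[D]-\E_Q[D]$. The task is to find one $Q$ with $L(Q,D)\le v$ for all $D$. By compactness it suffices to treat finitely many discriminators $D_1,\dots,D_n$, and for these we solve the least-squares problem
\begin{equation}\label{eq:ls}
\min_Q\ \sum_{i=1}^n\bigl(L(Q,D_i)-v\bigr)_+^2,\qquad a_+:=\max\{a,0\}.
\end{equation}
If the residuals $w_i$ at the minimizer were not all zero, the discriminator $\sum_i w_iD_i/\sum_i w_i$ would score more than $v$. Hence they vanish.

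Squared positive parts are a classical tool in game theory, going back to Brown and von Neumann \cite{brown} and Nikaid\^o \cite{nikaido}, and our one calculation is the familiar nearest-point inequality \cite{vnm}. The simplification comes from applying them to one player only, with the excess measured from the constant $v$. This needs no topology on $\F$ and no continuity of $d$, and the mixing weights are non-negative by construction. Section~\ref{sec:related} compares the argument with the shortest earlier ones that we know. The same calculation also gives the exact GAN objective of a residual-weighted ensemble of neural nets.

\section{Divergence Measures}\label{sec:div}

\subsection{Distributions and convex divergences}
Let $\X$ be a compact Hausdorff space, for instance a closed bounded subset of $\mathbb{R}^k$. A \emph{distribution} is a Radon probability measure on $\X$. If $\X$ is metrizable, every Borel probability measure is one. We abbreviate $\int D\,\mathrm{d}Q$ to $\E_Q[D]$. As in \cite{farnia}, the set $\mathcal{P}(\X)$ of distributions carries the weak topology, the coarsest one that makes $Q\mapsto\E_Q[D]$ continuous for each continuous $D:\X\to\mathbb{R}$.

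The proof of the main theorem takes two textbook facts for granted.
\begin{itemize}
\item[(C1)] The space $\mathcal{P}(\X)$ is compact. This follows from the Riesz and Alaoglu theorems \cite[Chapters 5 and 7]{folland}, and is also used in \cite{farnia}.
\item[(C2)] A lower semicontinuous function from a non-empty compact space to $[0,\infty]$ attains its minimum.
\end{itemize}
We call $d:\mathcal{P}(\X)\times\mathcal{P}(\X)\to[0,\infty]$ a \emph{convex divergence} if $d(P,Q)$ is convex and lower semicontinuous in $Q$ for every $P$.

\subsection{KL and Jensen--Shannon divergences}
The KL-divergence $\KL(Q\Vert P)$ equals $\E_Q[\log(\mathrm{d}Q/\mathrm{d}P)]$ if $Q\ll P$, and $+\infty$ otherwise. It is jointly convex and lower semicontinuous \cite[Section 1.4]{dupuis}. It is therefore a convex divergence, and so is the Jensen--Shannon divergence $\frac12\KL(P\Vert M)+\frac12\KL(Q\Vert M)$, where $M=(P+Q)/2$. Neither is weakly continuous in general, so a proof that needs a continuous payoff would miss both.

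\subsection{Optimal transport cost}
For a compact metric space $\X$ and a continuous cost $c\ge0$, let $\OT_c(P,Q)$ be the infimum of $\E[c(\mathbf{X},\mathbf{X}')]$ over all couplings of $\mathbf{X}\sim P$ and $\mathbf{X}'\sim Q$. This is also a convex divergence \cite[Chapters 4 and 5]{villani}.

\section{Divergence minimization in GANs: duality by least squares}

Following \cite{farnia}, define the conjugate of $d$ at $P$ by
\begin{equation}\label{eq:conj}
d^*_P(D):=\sup_{Q\in\mathcal{P}(\X)}\ \bigl\{\E_Q[D]-d(P,Q)\bigr\}.
\end{equation}
The GAN associated with $d$ has the objective $\E_{\PX}[D]-d^*_{\PG}(D)$, where $\PX$ and all the models $\PG$ are distributions on $\X$.

\begin{thm}[Farnia and Tse {\cite[Theorem 1]{farnia}}]\label{thm:main}
Let $d$ be a convex divergence over the compact space $\X$, and let $\F$ be a non-empty convex set of continuous functions on $\X$. For every generator $G$,
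\begin{equation}\label{eq:main}
\sup_{D\in\F}\Bigl\{\E_{\PX}[D]-d^*_{\PG}(D)\Bigr\}
=\min_Q\Bigl\{d(\PG,Q)+\sup_{D\in\F}\bigl(\E_{\PX}[D]-\E_Q[D]\bigr)\Bigr\}.
\end{equation}
The minimum is attained, and the common value may be $+\infty$. In particular, over any class $\mathcal{G}$ of generators the two sides have the same infimum and the same minimizers.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The class $\F$ need not be closed, bounded, symmetric or finite-dimensional. The suprema over $\F$ are written as maxima in \cite{farnia}. They have to be read as suprema, as Example~\ref{ex:sup} shows.

When $\F$ is a linear space, the penalty in \eqref{eq:main} becomes a hard constraint. Let $\mathcal{P}_\F(P)$ be the set of distributions $Q$ with $\E_Q[D]=\E_P[D]$ for all $D\in\F$.

\begin{cor}[{\cite[Corollary 1]{farnia}}]\label{cor:linear}
If the class $\F$ in Theorem~\ref{thm:main} is a linear space, then for every $G$,
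\begin{equation}\label{eq:linear}
\sup_{D\in\F}\Bigl\{\E_{\PX}[D]-d^*_{\PG}(D)\Bigr\}=\min_{Q\in\mathcal{P}_\F(\PX)}d(\PG,Q).
\end{equation}
\end{cor}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\section{Duality applied to particular divergence measures}

To specialize Theorem~\ref{thm:main}, one computes the conjugate \eqref{eq:conj}. We recall three known cases that show the scope of the statement. The proof of Theorem~\ref{thm:main} depends on none of them.

\subsection{KL-divergence: KL-GAN}
For $d(P,Q)=\KL(Q\Vert P)$, the Gibbs variational formula \cite[Proposition 1.4.2]{dupuis} states that $d^*_P(D)=\log\E_P[e^D]$. The left side of \eqref{eq:main} is then
\[
\sup_{D\in\F}\ \Bigl\{\E[D(\mathbf{X})]-\log\E\bigl[e^{D(G(\mathbf{Z}))}\bigr]\Bigr\}.
\]
\begin{ex}\label{ex:sup}
Let $\X=\{0,1\}$, let $\PG$ be uniform, let $\PX$ be the point mass at $1$, and let $\F=\{x\mapsto ax:a\in\mathbb{R}\}$. The objective $a-\log\frac{1+e^a}{2}$ increases to $\log2$ without reaching it, so no optimal discriminator exists. The right side of \eqref{eq:linear} equals $\log 2$ and is attained at $Q=\PX$.
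\end{ex}

\subsection{Optimal transport cost: Wasserstein-type GANs}
For $d=\OT_c$ as in Section~\ref{sec:div}, we have $d^*_P(D)=\E_P[D^c]$, where $D^c(x)=\max_{x'}\{D(x')-c(x,x')\}$; compare \cite[Theorem 3]{farnia}. Indeed, integrating $D(x')-c(x,x')\le D^c(x)$ against any coupling gives ``$\le$''. For the converse, uniform continuity provides a finite list of points $x'$ on which the maximum is attained within $\epsilon$ for every $x$. Transporting each $x$ to its first best point in the list gives a distribution $Q$ with $\E_Q[D]-\OT_c(P,Q)\ge\E_P[D^c]-\epsilon$. The left side of \eqref{eq:main} is thus
\[
\sup_{D\in\F}\ \bigl\{\E[D(\mathbf{X})]-\E[D^c(G(\mathbf{Z}))]\bigr\}.
\]

\subsection{Support constraint: matrix games}
\begin{ex}\label{ex:matrix}
On $\X=\{0,1,\dots,m\}$, let $d(P,Q)$ be $0$ if $Q\ll P$ and $+\infty$ otherwise. Let $\PG$ be uniform on $\{1,\dots,m\}$ and let $\PX$ be the point mass at $0$. Given an $m\times n$ matrix $A$, let $\F$ consist of the functions with $D_y(0)=0$ and $D_y(i)=-(Ay)_i$, where $y$ ranges over probability vectors. Then \eqref{eq:main} reads $\max_y\min_q q^{\top}Ay=\min_q\max_y q^{\top}Ay$, with $q$ also a probability vector.
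\end{ex}
So every self-contained proof of Theorem~\ref{thm:main} must prove von Neumann's minimax theorem. The fact (C1) does not do that work, since here it says only that a simplex is compact.

\section{Least squares applied to neural net discriminators}

A class $\F_{nn}$ of neural nets is rarely convex, and \cite{farnia} therefore passes to its convex hull. Problem \eqref{eq:ls} selects a specific element of that hull. It does so for any trial level $v$, so the GAN value need not be known.

\begin{thm}\label{thm:ensemble}
Let $d$ be a convex divergence with $d(\PG,\cdot)$ finite somewhere, let $D_1,\dots,D_n$ be continuous, and let $v$ be any real number. Let $Q_0$ solve \eqref{eq:ls}, and suppose the residuals $w_i=(L(Q_0,D_i)-v)_+$ are not all zero. Then $\bar D=\sum_iw_iD_i/\sum_iw_i$ has the GAN objective
\[
\E_{\PX}[\bar D]-d^*_{\PG}(\bar D)=v+\frac{\sum_iw_i^2}{\sum_iw_i},
\]
while no element of $\conv\{D_1,\dots,D_n\}$ has an objective above $v+\max_iw_i$.
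\end{thm}
\begin{proof}
See Appendix~\ref{app:ensemble}.
\end{proof}
The residuals thus specify an ensemble and also bound how far it falls short of the best ensemble of the same nets.

\section{Related Work}\label{sec:related}

Duality between divergence minimization and moment constraints was developed in \cite{altun}, and \cite{liu17} studied GANs through moment matching. Theorem~\ref{thm:main} and Corollary~\ref{cor:linear} are due to \cite{farnia}. For f-divergences, \cite{liu18} proves a parallel formula using the Fenchel--Moreau theorem and Fan's minimax theorem, and \cite{birrell} obtains an infimal convolution formula through duality in locally convex spaces. These two works allow non-compact sample spaces, which we do not treat.

The exchange of optimizations in \cite{farnia} belongs to the minimax theory of Kneser, Fan and Sion \cite{kneser,fan,sion}. The proof cited there \cite{borwein} is deliberately elaborate, so the fair comparison is with the short proofs that could replace it. The shortest we know is the separation proof of Borwein and Zhuang \cite{bz}, and our finite subcover is the same as theirs. After that step, a separation proof builds an auxiliary Euclidean set, checks its convexity, invokes the separation theorem, and shows that the normal vector has non-negative entries. We replace those four steps, and the proof of the separation theorem itself, by one minimization and the inequality \eqref{eq:square}. That inequality is the nearest-point calculation which von Neumann and Morgenstern \cite[Section 16]{vnm} use to construct supporting hyperplanes, applied here directly to the payoffs. The proofs of Kneser \cite{kneser} and Komiya \cite{komiya} also avoid separation, and the latter covers quasi-convex payoffs. Each needs a separate lemma for two strategies followed by an induction, whereas \eqref{eq:square} treats all $n$ discriminators at once.

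The closest method is that of Nikaid\^o \cite{nikaido}, which builds on the squared-excess function of Brown and von Neumann \cite{brown} and was recently presented anew by Calder \cite{calder}. Calder's proof minimizes a potential over \emph{pairs} of strategies, taken from two compact convex Euclidean sets. It reaches an unbounded strategy set for payoffs with a quadratic structure, and refers to Fan's theorem for the general case. It therefore does not give Theorem~\ref{thm:main} as it stands. Measuring the excess from $v$ removes the second player from the minimization and leaves a finite sum that is lower semicontinuous in $Q$. Weights proportional to positive residuals are also familiar from regret matching \cite{hart} and from penalty proofs of the multiplier rule \cite{mcshane}. We claim none of these devices as new. Our contribution is their one-sided arrangement, which we have not seen in print and which proves the full theorem in a single pass.

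\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The payoff $L(Q,D)=d(\PG,Q)+\E_{\PX}[D]-\E_Q[D]$ is convex and lower semicontinuous in $Q$, and affine in $D$. By \eqref{eq:conj}, the left side of \eqref{eq:main} is
\[
v:=\sup_{D\in\F}\,\inf_Q\,L(Q,D),
\]
and $v>-\infty$ because $L(Q,D)\ge-2\max|D|$. Every $Q$ satisfies $\sup_D L(Q,D)\ge v$. Both the equality and the attainment therefore follow if some $Q$ has $L(Q,D)\le v$ for all $D\in\F$.

Suppose there is no such $Q$. Then $v<\infty$, so $d(\PG,\cdot)$ is finite somewhere. Moreover, the open sets $\{Q:L(Q,D)>v\}$ cover $\mathcal{P}(\X)$, and by (C1) the sets of finitely many $D_1,\dots,D_n\in\F$ already cover it. Put
\[
g_i(Q):=L(Q,D_i)-v,\qquad \Phi(Q):=\sum_{i=1}^n\bigl(g_i(Q)\bigr)_+^2 .
\]
Since $a\mapsto a_+^2$ is continuous and non-decreasing, $\Phi$ is lower semicontinuous, and by (C2) it has a minimizer $Q_0$. The residuals $w_i:=(g_i(Q_0))_+$ are finite because $\Phi$ is finite somewhere. They are not all zero because the cover contains $Q_0$.

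Take any $Q$ with $d(\PG,Q)<\infty$ and any $t\in(0,1)$. Convexity gives $g_i\bigl((1-t)Q_0+tQ\bigr)\le w_i+t\,(g_i(Q)-w_i)$. As $a\le b$ implies $a_+^2\le b^2$, we obtain
\begin{equation}\label{eq:square}
\sum_i w_i^2\;\le\;\Phi\bigl((1-t)Q_0+tQ\bigr)\;\le\;\sum_i\bigl(w_i+t\,(g_i(Q)-w_i)\bigr)^2 .
\end{equation}
Expand the square, cancel $\sum_iw_i^2$, divide by $2t$ and let $t\downarrow0$. This leaves $\sum_iw_i\,g_i(Q)\ge\sum_iw_i^2$. Hence $\bar D:=\sum_iw_iD_i/\sum_iw_i$ satisfies
\begin{equation}\label{eq:gain}
L(Q,\bar D)\;=\;v+\frac{\sum_iw_i\,g_i(Q)}{\sum_iw_i}\;\ge\;v+\frac{\sum_iw_i^2}{\sum_iw_i}.
\end{equation}
For every other $Q$ we have $L(Q,\bar D)=+\infty$. Thus $\inf_QL(Q,\bar D)>v$. But $\bar D\in\F$ by convexity, which contradicts the definition of $v$. \qed

\subsection{Proof of Corollary~\ref{cor:linear}}\label{app:cor}

A linear functional on a linear space has supremum $0$ if it vanishes identically, and $+\infty$ otherwise. So the penalty in \eqref{eq:main} is $0$ on $\mathcal{P}_\F(\PX)$ and $+\infty$ elsewhere. If the value in \eqref{eq:main} is finite, its minimizer lies in $\mathcal{P}_\F(\PX)$. If the value is infinite, $Q=\PX$ is a minimizer in that set. \qed

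\subsection{Proof of Theorem~\ref{thm:ensemble}}\label{app:ensemble}

The GAN objective of $D$ is $\inf_QL(Q,D)$. The derivation of \eqref{eq:square} and \eqref{eq:gain} needs only that $Q_0$ minimizes $\Phi$ and that the residuals are finite and not all zero, so it is valid for any real $v$. Equality holds in \eqref{eq:gain} at $Q=Q_0$, because $w_i\,g_i(Q_0)=w_i^2$. This gives the objective of $\bar D$. Finally, every $D\in\conv\{D_1,\dots,D_n\}$ satisfies $\inf_QL(Q,D)\le L(Q_0,D)\le v+\max_iw_i$. \qed

\end{document}
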